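\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}

\title{Poisson intensity parameter estimation for stationary Gibbs point processes of unknown or infinite interaction range}
\author{Claude}
\date{Autonomous unpublished manuscript}

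\begin{document}
\maketitle

\begin{abstract}
We construct an estimator of the Poisson intensity parameter of a stationary Gibbs point process which uses no information on the interaction or on its range. When the range is finite, the estimator is asymptotically normal, and its variance is strictly smaller than that of the Coeurjolly--Morsli estimator at every admissible radius. When the range is infinite, it remains strongly consistent and adapts to the decay of the interaction. Over locally stable models, its rate is minimax for polynomial decay, and minimax up to logarithmic factors for general convex decay. No mixing or uniqueness condition is needed.
\end{abstract}

\section{Introduction}

Gibbs point processes are the standard models for spatial patterns whose points attract or repel each other; see \cite{Der} for an introduction. Such a process in $\R^d$ is specified by its Papangelou conditional intensity $\lambda(u,\bx)$, the rate at which a point occurs at $u$ when the other points form the configuration $\bx$. In the stationary case one can write
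\begin{equation}\label{eq:model}
\lambda(u,\bx)=\beta\,\widetilde\lambda(u,\bx),\qquad \widetilde\lambda(u,\emptyset)=1,
\end{equation}
where $\beta>0$ is the \emph{Poisson intensity parameter} and $\widetilde\lambda$ carries the interaction.

Coeurjolly and Morsli \cite{CM} showed that $\beta$ can be estimated without modelling $\widetilde\lambda$. They divide the number of points having no neighbour within distance $r$ by the volume of the set of locations at distance more than $r$ from the pattern. Their main result \cite[Proposition~3.2]{CM} states that this ratio is strongly consistent and asymptotically normal, with an explicit variance $\sigma^2(r)$. It requires that $\lambda$ has a finite range $R$ and that a radius $r\ge R$ is known. In their simulations a smaller radius produces a bias and a larger one inflates the variance. They also try an estimated radius, and point out that their theory does not cover it.

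This paper removes both requirements. We define a single estimator $\widehat\beta_n$ with the following properties.
\begin{itemize}
\item If the range is finite, with no bound on it available, all the conclusions of \cite{CM} hold for $\widehat\beta_n$. Its asymptotic variance is strictly smaller than $\sigma^2(r)$ for every $r\geq R$ (Theorem~\ref{th:finite}).
\item If the range is infinite and the interaction decays, $\widehat\beta_n$ is still strongly consistent. This includes the untruncated Lennard-Jones model. We obtain its rate over classes of locally stable models, together with a lower bound for all estimators. If the points beyond distance $r$ have an effect of order $r^{-\alpha}$, the minimax rate in a window $\Lambda$ is $(\log|\Lambda|)^{-\alpha/d}$, and $\widehat\beta_n$ attains it without knowing $\alpha$ (Theorem~\ref{th:infinite}).
\end{itemize}
We also give a central limit theorem in the infinite range case, for a second and simpler estimator (Proposition~\ref{prop:clt}).

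Two lines of earlier work are close to ours. The first concerns inference for Gibbs point processes. The nonparametric estimators of a pair interaction in \cite{Mor,BCC} assume a finite range, while the infinite range theory of \cite{CL} assumes a parametric pair potential. The weighted ratios used below are Takacs--Fiksel estimators \cite{CDDL}. The idea of choosing Takacs--Fiksel weights to reduce the variance is developed in \cite{CGKW}, for parametric finite range models. We know of no earlier limit theorem for $\beta$ with an unspecified interaction and a data-driven radius, and of no minimax result for this parameter.

The second line concerns neighbourhood selection for discrete random fields. Consistent selection is studied in \cite{CT,LO}, and oracle inequalities allowing infinite neighbourhoods are proved in \cite{LT}. Our first step is a continuum counterpart of these procedures. It uses Lepski's method \cite{Lep}, in the form of an intersection of confidence intervals \cite{GN}.

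Section~\ref{sec:back} contains the notation, examples and assumptions. In Section~\ref{sec:est} we build the estimator and state the results. They are proved in Appendix~\ref{app:proofs}, using the lemmas of Appendix~\ref{app:lemmas}.

\section{Background and assumptions}\label{sec:back}

\subsection{Basic definitions and tools}\label{sec:tools}

Let $\Omega$ be the set of locally finite subsets of $\R^d$. For $\bx\in\Omega$ we write $\bx_\Delta=\bx\cap\Delta$, $\bx-u$ for the translate of $\bx$, and $d(u,\bx)$ for the distance from $u$ to $\bx$. The closed ball is $B(u,r)$, with $B_r=B(0,r)$, and $|\Delta|$ is the volume of $\Delta$. The letters $c,C$ denote positive constants which may change from line to line.

Throughout, $\bX$ is a stationary point process with law $P$. Its conditional intensity satisfies \eqref{eq:model}, $\lambda(u,\bx)=\lambda(0,\bx-u)$, and the Georgii--Nguyen--Zessin (GNZ) formula \cite{NZa}
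\begin{equation}\label{eq:gnz}
\E\sum_{u\in\bX}f(u,\bX\setminus u)=\E\int_{\R^d} f(u,\bX)\lambda(u,\bX)\dd u
\end{equation}
for all measurable $f\ge0$. Such a law is a mixture of ergodic laws with the same conditional intensity \cite{Pre}.

Let $\Delta$ be a bounded Borel set. If $f(u,\cdot)=0$ for $u\notin\Delta$, then \eqref{eq:gnz} also holds conditionally on $\bX_{\Delta^c}$, as one sees by multiplying $f$ by a function of $\bX_{\Delta^c}$. Iterating \eqref{eq:gnz} gives the usual identity $P(\bX_\Delta=\emptyset\mid\bX_{\Delta^c})=1/Z_\Delta$, where
\begin{equation}\label{eq:Z}
Z_\Delta=\sum_{j\ge0}\frac1{j!}\int_{\Delta^j}\prod_{i=1}^j\lambda\big(u_i,\bX_{\Delta^c}\cup\{u_1,\dots,u_{i-1}\}\big)\dd u_1\cdots\dd u_j<\infty\quad\text{a.s.}
\end{equation}
For $r>0$ put
\[
e_r(\bx)=\ind(d(0,\bx)>r),\qquad a_r(\bx)=|\{v\in B_r:d(v,\bx)>r\}|,\qquad q(r)=\E e_r(\bX).
\]
By \eqref{eq:Z}, $q(r)>0$. Taking $f(u,\bx)=\ind(\bx=\emptyset)$ in \eqref{eq:gnz} shows that $P(\bX=\emptyset)=0$, so $q(r)\to0$ as $r\to\infty$. A fixed sphere almost surely contains no point of $\bX$, so $q(r)$ and $\E[e_r(\bX)a_r(\bX)]$ are continuous in $r$.

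A \emph{weight} of radius $r>0$ and range $M<\infty$ is a bounded measurable function $h:\Omega\to\R_+$ which satisfies $h=he_r$ and depends only on $\bx_{B_M}$. We set $m(h)=\E h(\bX)$ and
\[
N_\Delta(h)=\sum_{u\in\bX_\Delta}h\big((\bX\setminus u)-u\big),\qquad V_\Delta(h)=\int_\Delta h(\bX-u)\dd u.
\]
The points contributing to $N_\Delta(h)$ are more than $r$ apart, so both variables are bounded. If $P$ is ergodic, the ergodic theorem \cite{NZb} and \eqref{eq:gnz} give, almost surely along centred cubes increasing to $\R^d$,
\begin{equation}\label{eq:erg}
|\Delta|^{-1}N_\Delta(h)\to\E[h(\bX)\lambda(0,\bX)],\qquad |\Delta|^{-1}V_\Delta(h)\to m(h).
\end{equation}

\subsection{Examples of Gibbs point processes}\label{sec:ex}

(i) Finite range models, for which $\lambda(u,\bx)=\lambda(u,\bx_{B(u,R)})$. This is the setting of \cite{CM}. It includes the Strauss, triplets, Geyer and truncated Lennard-Jones models.

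(ii) The continuum random cluster model $\lambda(u,\bx)=\beta\theta^{-c(u,\bx)}$. Here $\theta>0$, and $c(u,\bx)$ counts the connected components of $\bigcup_{v\in\bx}B(v,R/2)$ which meet $B(u,R/2)$. Its range is infinite when $d\ge2$ and $\theta\neq1$.

(iii) Pair potentials with a polynomial tail:
\begin{equation}\label{eq:pair}
\lambda(u,\bx)=\beta\exp\Big(-\sum_{v\in\bx}\phi(v-u)\Big),\qquad \phi(v)=O(\|v\|^{-\gamma})\text{ as }\|v\|\to\infty,\quad\gamma>d,
\end{equation}
where $\phi:\R^d\to\R\cup\{\infty\}$ is even. The Lennard-Jones potential $A_1\|v\|^{-\gamma_1}-A_2\|v\|^{-\gamma}$, with $A_1,A_2>0$ and $\gamma_1>\gamma$, is of this type. It is not locally stable, that is, $\lambda$ is unbounded.

\subsection{Main assumptions and discussion}

We measure the effect of distant points by
\[
\omega(r)=\operatorname{ess\,sup}\,|\lambda(0,\bX)-\beta|\,e_r(\bX),\qquad \rho=\inf\{r>0:\omega(r)=0\}\in[0,\infty].
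\]
Thus $\lambda(0,\bX)=\beta$ almost surely on $\{d(0,\bX)>\rho\}$. The following three assumptions are used as alternatives.

(a) $\rho<\infty$.

(b) $\omega(r)\to0$ as $r\to\infty$.

(c) The model is \eqref{eq:pair}. The potential is stable: for some $b_0\geq 0$, $\sum_{\{u,v\}\subset\bx}\phi(u-v)\ge-b_0\#\bx$ for all finite $\bx$. The Ruelle bound holds: for some $z_0$ and all $j$, the $j$th correlation function of $\bX$ is at most $z_0^j$.

Examples (i) and (ii) satisfy (a) with $\rho\le R$. So (a) is weaker than the assumptions of \cite{CM}, and (b) is weaker still. The Ruelle bound holds for the tempered Gibbs measures of superstable potentials of the form \eqref{eq:pair}, see \cite[Section~5]{Rue}. Hence (c) covers the Lennard-Jones model at every activity and temperature.

For the minimax results, let $K>0$ and let $\eps:[1,\infty)\to(0,\infty)$ be continuous, nonincreasing, convex on some half-line, and tending to $0$. We denote by $\cG(K,\eps)$ the set of stationary Gibbs laws such that
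\[
\lambda\le K\qquad\text{and}\qquad\omega(r)\le\eps(r)\quad\text{for all }r\ge1.
\]
For instance, a potential \eqref{eq:pair} which is bounded below and has a hard core belongs to such a class with $\eps(r)=Ar^{d-\gamma}$.

\section{Semi-parametric estimator of $\beta$}\label{sec:est}

\subsection{Definition}

We observe $\bX$ in $\Lambda_n=[-n,n)^d$, with $n$ large. Let $\ell=\ell_n$ be the smallest power of $2$ which is at least $(\log n)^2$, and put
\[
\tau=\ell^{d+2},\qquad W_n=\Lambda_{n-\ell},\qquad \cR_n=\{1/\ell,2/\ell,\dots,\ell\}.
\]
We abbreviate $N_n=N_{W_n}$, $V_n=V_{W_n}$ and $\widehat m=V_n/|W_n|$. These are observable for weights of range at most $\ell$. We also write $I_n=N_n-\beta V_n$.

Call a weight \emph{admissible} if it has a radius $r\ge\rho$. If $P$ is ergodic, $h$ is admissible and $m(h)>0$, then $N_n(h)/V_n(h)$ is an asymptotically normal estimator of $\beta$, by Lemma~\ref{lem:clt}. Its asymptotic variance is
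\[
s^2(h)=\frac{\Gamma(h,h)}{m(h)^2},\qquad\text{where}\quad\Gamma(h,g)=\lim_{n\to\infty}\frac{\E[I_n(h)I_n(g)]}{|W_n|}.
\]
We put $s^2(h)=\infty$ if $m(h)=0$. Up to the width of the border correction, the estimator of \cite{CM} is the case $h=e_r$. Its variance is
\begin{equation}\label{eq:sigma}
\sigma^2(r)=\frac{\beta}{m(e_r)}+\frac{\beta^2\,m(e_ra_r)}{m(e_r)^2}.
\end{equation}
We use \eqref{eq:sigma} to define $\sigma^2(r)$ for all $r>0$. We let $\sigma_*^2$ be the infimum of $s^2(h)$ over all admissible weights.

The construction uses a countable dictionary, fixed once and for all. Consider the pairs $(R,g)$ in which $R>0$ is rational and $g:\Omega\to\mathbb Q\cap[0,1]$ is a function of the indicators $\ind(\bx_Q=\emptyset)$ of finitely many half-open dyadic cubes $Q$. Let $(R_j,g_j)_{j\ge1}$ be a sequence in which every such pair occurs infinitely often. Put $h_j=e_{R_j}g_j$, and choose $M_j\geq R_j$ such that $g_j$ depends only on $\bx_{B_{M_j}}$. Let $J_n=\{j\le\ell:M_j\le\ell\}$.

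\medskip\noindent\emph{Step 1: a radius and a pilot estimator.} For $r>0$ let
\begin{align*}
\cH_n(r)&=\big\{e_{r'}g:\ r'\in\cR_n,\ r'\ge r,\ g=1\text{ or }g=g_j\text{ with }j\in J_n\big\},\\
\Theta_n(r)&=\big\{\theta\ge0:\ |\sqrt{N_n(h)}-\theta\sqrt{V_n(h)}|\le2\tau\ \text{ for all }h\in\cH_n(r)\big\}.
\end{align*}
The sets $\Theta_n(r)$ are closed intervals, possibly empty. They increase with $r$ and equal $\R_+$ for $r>\ell$. Let $\widehat\rho_n$ be the smallest positive multiple $r$ of $1/\ell$ with $\Theta_n(r)\ne\emptyset$, and let $r^-=\max(\widehat\rho_n-1/\ell,1/\ell)$. The pilot estimator $\widetilde\beta_n$ is the square of the point of $\Theta_n(\widehat\rho_n)$ nearest to $\sqrt{N_n(e_{r^-})/V_n(e_{r^-})}$. This ratio is taken to be $0$ if its denominator vanishes.

The pilot satisfies an oracle inequality which needs none of the assumptions (a)--(c). Define
\[
\kappa(r,\delta)=\E\big[(|\lambda(0,\bX)-\beta|-\delta)_+\,e_r(\bX)\big],
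\]
and note that $\kappa(r,\delta)=0$ when $\delta\ge\omega(r)$.

\begin{proposition}\label{prop:oracle}
Let $\beta\le K$, $n\ge n_0(d,K)$, $r\in\cR_n$ and $\delta\in[0,1]$. With probability at least $1-n^{-2}-|\Lambda_n|\kappa(r,\delta)$,
\begin{equation}\label{eq:oracle}
|\widetilde\beta_n-\beta|\le12\delta+6\tau\sqrt{\frac{\beta}{V_n(e_r)}}+\frac{18\tau^2}{V_n(e_r)}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\eta=\min(\sqrt\delta,\delta/\sqrt\beta)$. By Lemma~\ref{lem:dev}, with the stated probability,
\begin{equation}\label{eq:event}
\big|\sqrt{N_n(h)}-\sqrt{\beta V_n(h)}\big|\le\eta\sqrt{V_n(h)}+\tau\qquad\text{for all }h\in\cH_n(r).
\end{equation}
We work on this event and put $D=|\widetilde\beta_n^{1/2}-\beta^{1/2}|$. If $\widehat\rho_n\le r$, then $\widetilde\beta_n^{1/2}\in\Theta_n(r)$. The choice $h=e_r$ then gives $D\le\eta+3\tau/\sqrt{V_n(e_r)}$.

Suppose that $\widehat\rho_n>r$. Then $r^-\ge r$ and $\sqrt\beta\notin\Theta_n(r^-)$, so some $h\in\cH_n(r^-)$ has $\eta\sqrt{V_n(h)}>\tau$. Since $h\le e_{r^-}$, the same inequality holds for $e_{r^-}$. By \eqref{eq:event}, $\sqrt{N_n(e_{r^-})/V_n(e_{r^-})}$ lies in $U=[\sqrt\beta-2\eta,\sqrt\beta+2\eta]$. Again by \eqref{eq:event}, each of the finitely many intervals whose intersection is $\Theta_n(\widehat\rho_n)$ meets $U$. These intervals have a common point, so their intersection meets $U$. Hence $\widetilde\beta_n^{1/2}$ lies between two points of $U$, and $D\le2\eta$.

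In both cases $D\le2\eta+3\tau/\sqrt{V_n(e_r)}$. We conclude by $|\widetilde\beta_n-\beta|\le2\sqrt\beta D+D^2$.
\end{proof}

\noindent\emph{Step 2: variance reduction.} We now average the first ratios in the dictionary whose radius exceeds $\widehat\rho_n$ and whose estimated variance is below a target. For $z\in\R^d$ let $C_z=z+[0,1)^d$ and $\xi_z(h;b)=N_{C_z\cap W_n}(h)-bV_{C_z\cap W_n}(h)$. For $h,g$ of range $M$ let
\begin{equation}\label{eq:Gammahat}
\Gamma_n(h,g;b)=\frac1{|W_n|}\iint_{\|z-y\|_\infty\le M+1}\xi_z(h;b)\,\xi_y(g;b)\dd z\dd y.
\end{equation}
For $i,j\in J_n$, taking $M=\max(M_i,M_j)$, put
\[
\widehat S_{ij}=\frac{\Gamma_n(h_i,h_j;\widetilde\beta_n)}{\widehat m(h_i)\,\widehat m(h_j)},\qquad \widehat S_j=\max(\widehat S_{jj},0).
\]
Set $\widehat S_j=\infty$ if $j\notin J_n$ or $\widehat m(h_j)=0$. Let $\widehat\sigma^2(r)$ be \eqref{eq:sigma} with $\widetilde\beta_n,\widehat m$ in place of $\beta,m$. Fix any integer $k\ge1$, and let $\chi(t)=\min(1,(t-1)_+)$. The target is
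\[
\widehat T=\min\Big\{\inf_{\widehat\rho_n\le r\le\ell/2}\widehat\sigma^2(r),\ \min_{j\le k}\frac{\widehat S_j+1/k}{\chi(k(R_j-\widehat\rho_n))}\Big\},
\]
where a fraction with zero denominator is $+\infty$. Define
\[
\widehat c_j=\chi\big(j(R_j-\widehat\rho_n)\big)\,\chi\big(j(\widehat T-\widehat S_j)\big),\qquad \widehat w_j=\widehat c_j\prod_{i<j}(1-\widehat c_i),
\]
and, summing over the indices with positive $\widehat w_j$,
\begin{equation}\label{eq:bar}
\overline\beta_n=\sum_j\widehat w_j\frac{N_n(h_j)}{V_n(h_j)},\qquad \widehat s_n^{\,2}=\sum_{i,j}\widehat w_i\widehat w_j\widehat S_{ij}.
\end{equation}
There are two exceptions. If $\widehat\rho_n=1/\ell$, which indicates a Poisson process, we take $\overline\beta_n=\widehat s_n^{\,2}=\#\bX_{\Lambda_n}/|\Lambda_n|$. If the above quantities are undefined or $\widehat s_n^{\,2}\le0$, we take $\overline\beta_n=\widetilde\beta_n$ and $\widehat s_n=1$.

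Our estimator $\widehat\beta_n$ is the number nearest to $\overline\beta_n$ subject to
\begin{equation}\label{eq:clamp}
|\widehat\beta_n-\widetilde\beta_n|\le\ell\tau|\Lambda_n|^{-1/2}.
\end{equation}

\subsection{Asymptotic properties}

The first main result treats a finite but unknown range.

\begin{theorem}\label{th:finite}
Assume (a). The following statements hold as $n\to\infty$.

\noindent(i) $\widehat\beta_n\to\beta$ almost surely. If $P$ is ergodic, then $\widehat\rho_n\to\rho$ almost surely.

\noindent(ii) If $P$ is ergodic, then $|\Lambda_n|^{1/2}(\widehat\beta_n-\beta)\tod\cN(0,s_k^2)$, where
\[
0<s_k^2<\sigma^2(r)\qquad\text{for every }r>0\text{ with }r\ge\rho.
\]
Moreover $\widehat s_n^{\,2}\to s_k^2$ almost surely. If $\rho=0$ then $s_k^2=\beta$. If $\rho>0$ then $s_k^2\to\sigma_*^2$ as $k\to\infty$.

\noindent(iii) Whether or not $P$ is ergodic, $|\Lambda_n|^{1/2}(\widehat\beta_n-\beta)/\widehat s_n\tod\cN(0,1)$.
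\end{theorem}

So for every $k$, the estimator improves on that of \cite{CM} even when the latter is given the true range. For large $k$ it comes arbitrarily close to the best weighted ratio that could be chosen with full knowledge of $P$.

We turn to infinite ranges. Given $K$ and $\eps$, and for $t$ large, define $r(t)$ and $\psi(t)$ by
\begin{equation}\label{eq:psi}
t\,\eps(r(t))^2=e^{K|B_{r(t)}|},\qquad\psi(t)=\eps(r(t)).
\end{equation}
The solution $r(t)$ is unique and increases to infinity. Hence $\psi(t)$ decreases to $0$, the function $\sqrt t\,\psi(t)\geq1$ is increasing, and $K|B_{r(t)}|\le\log t$ for large $t$. Put
\[
t_n=\ell^{-4d-5}|\Lambda_n|,\qquad t_n'=\ell\,|\Lambda_n|.
\]

\begin{theorem}\label{th:infinite}
(i) Under (b) or (c), $\widehat\beta_n\to\beta$ almost surely. Under (c), we also have $\widehat\beta_n-\beta=O_P\big((\log n)^{1-\gamma/d}\big)$.

\noindent(ii) For all sufficiently large $n$,
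\[
\sup_{P\in\cG(K,\eps)}P\big(|\widehat\beta_n-\beta|>(31+6\sqrt K)\,\psi(t_n)\big)\le2n^{-2}.
\]
\noindent(iii) With the infimum taken over all estimators $b_n$ based on $\bX_{\Lambda_n}$,
\[
\liminf_{n\to\infty}\ \inf_{b_n}\ \sup_{P\in\cG(K,\eps)}P\Big(|b_n-\beta|\ge\frac{\psi(t_n')}{8(3^d+1)}\Big)\ge\frac12.
\]
The same bound holds with the threshold $A|\Lambda_n|^{-1/2}$, for every $A>0$.
\end{theorem}

The estimator uses neither $K$ nor $\eps$. The two rates always agree up to a power of $\log n$, since $1\le\psi(t_n)/\psi(t_n')\le\ell^{2d+3}$. Moreover, \eqref{eq:psi} gives $r(t_n')^d-r(t_n)^d=O(\log\log n)$. This leads to the following cases.
\begin{itemize}
\item If $\eps(r)=Ar^{-\alpha}$, both rates are of order $(\log|\Lambda_n|)^{-\alpha/d}$.
\item If $\eps(r)=Ae^{-cr^{\alpha}}$ with $0<\alpha<d$, then $\psi(t_n)/\psi(t_n')\to1$, so the rate is again minimax.
\item If $\eps(r)=Ae^{-c|B_r|}$, both rates equal $|\Lambda_n|^{-c/(K+2c)}$ up to logarithmic factors.
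\end{itemize}
The last assertion of (iii) shows that no decay condition $\eps>0$, however fast, permits the rate of Theorem~\ref{th:finite} uniformly over $\cG(K,\eps)$.

Asymptotic normality nevertheless survives at slower rates. Let $u_1,\dots,u_p$ be the points of $3\ell\,\mathbb Z^d$ with $B(u_i,1)\subset W_n$, and let $D_i=B(u_i,1/\ell)$. Given $r_n\in\cR_n$ and $\mu_n>0$, let $\nu$ be the first index such that $\sum_{i\le\nu}V_{D_i}(e_{r_n})\ge\mu_n$, with $\nu=p$ if there is none. Put
\[
\check\beta_n=\mu_n^{-1}\sum_{i\le\nu}N_{D_i}(e_{r_n}).
\]

\begin{proposition}\label{prop:clt}
Let $\mu_n\to\infty$, and suppose that one of the following holds.

\noindent(1) $P\in\cG(K,\eps)$, $r_n=\lceil\ell\,r(t_n)\rceil/\ell$ and $\mu_n^{1/2}\psi(t_n)\to0$.

\noindent(2) Assumption (c) holds, $r_n$ is an integer, $r_n^d=o(\log n)$ and $\mu_n^{1/2}r_n^{-\gamma}\log n\to0$.

\noindent Then $\mu_n^{1/2}(\check\beta_n-\beta)\tod\cN(0,\beta)$.
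\end{proposition}

In both cases, every rate slower than the corresponding upper bound in Theorem~\ref{th:infinite} can be obtained. Unlike $\widehat\beta_n$, the estimator $\check\beta_n$ is tuned using a bound on the decay.

We do not claim that $\sigma_*^2$ is the semi-parametric efficiency bound. The lower bound uses many-body interactions, so it does not decide whether the rate under (c) is optimal among pair potentials. Finally, $\ell$ and $\tau$ were chosen to keep the proofs simple, and they have not been calibrated for finite samples.

\appendix

\section{Proofs of the main results}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
Almost every ergodic component of $P$ satisfies (a) with the same $\beta$. It is therefore enough to treat ergodic $P$. Statement (iii) then follows from (ii) by Slutsky's lemma and integration over the components.

(i) Fix an integer $r>\rho$ and take $\delta=0$ in Proposition~\ref{prop:oracle}. The Borel--Cantelli lemma and \eqref{eq:erg} give
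\begin{equation}\label{eq:pilot}
\widetilde\beta_n-\beta=O(\tau|\Lambda_n|^{-1/2})\quad\text{a.s.}
\end{equation}
By \eqref{eq:clamp}, $\widehat\beta_n\to\beta$ almost surely.

Let $\rho_n$ be the smallest element of $\cR_n$ which is at least $\rho$. Lemma~\ref{lem:dev} with $\delta=0$ shows that, almost surely, $\sqrt\beta\in\Theta_n(\rho_n)$ for large $n$. Hence eventually
\begin{equation}\label{eq:rhoup}
\widehat\rho_n\le\rho_n\le\rho+1/\ell.
\end{equation}
Conversely, let $r\in(0,\rho)$ be dyadic, so that $r\in\cR_n$ for large $n$. Work on the almost sure event where \eqref{eq:erg} holds for $e_r$ and all the $e_rg_j$. Suppose that there are $\theta_n\in\Theta_n(r)$ along a subsequence, and divide the inequalities defining $\Theta_n(r)$ by $|W_n|^{1/2}$. The choice $h=e_r$ shows that $\theta_n^2$ converges to some $b$. The choice $h=e_rg_j$ then gives
\[
\E[(\lambda(0,\bX)-b)\,e_r(\bX)g_j(\bX)]=0\qquad\text{for all }j.
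\]
The $g_j$ include the indicators of an algebra which generates the $\sigma$-field of $\Omega$. So $\lambda(0,\bX)=b$ almost surely on $\{d(0,\bX)>r\}$. Since $q(\rho)>0$, we must have $b=\beta$. Then $\omega(r)=0$, contradicting $r<\rho$. Thus $\widehat\rho_n>r$ eventually, and $\widehat\rho_n\to\rho$.

(ii) It suffices to prove the limit theorem for $\overline\beta_n$. Indeed, together with \eqref{eq:pilot} it implies that $\widehat\beta_n=\overline\beta_n$ with probability tending to one.

If $\rho=0$, then \eqref{eq:gnz} is Mecke's equation and $\bX$ is a Poisson process of intensity $\beta$. By \eqref{eq:rhoup}, eventually $\overline\beta_n=\widehat s_n^{\,2}=\#\bX_{\Lambda_n}/|\Lambda_n|$. The claims follow, because $\sigma^2(r)\ge\beta/q(r)>\beta$. From now on $\rho>0$.

We first find the limit of $\widehat T$. The functions $\widehat m(e_r)$ and $\widehat m(e_ra_r)-|B_r|$ are nonincreasing in $r$. Almost surely they converge at every rational $r$, and their limits are continuous. So they converge locally uniformly on $(0,\infty)$, and the same is true of $\widehat\sigma^2\to\sigma^2$. For $r\ge r'$ we have $\widehat\sigma^2(r)\ge\widetilde\beta_n/\widehat m(e_{r'})\to\beta/q(r')$, which is arbitrarily large when $r'$ is large. Using (i), we obtain
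\[
\inf_{\widehat\rho_n\le r\le\ell/2}\widehat\sigma^2(r)\to\min_{r\ge\rho}\sigma^2(r)\quad\text{a.s.}
\]
If $R_j>\rho$, then $\widehat S_j\to s^2(h_j)$ by Lemma~\ref{lem:clt}. If $R_j\le\rho$, then $\chi(k(R_j-\widehat\rho_n))=0$ eventually. Therefore, almost surely,
\[
\widehat T\to T_k:=\min\Big\{\min_{r\ge\rho}\sigma^2(r),\ \min_{j\le k,\,R_j>\rho}\frac{s^2(h_j)+1/k}{\chi(k(R_j-\rho))}\Big\}.
\]
Lemma~\ref{lem:var}(ii) gives $T_k>\sigma_*^2$. Lemma~\ref{lem:var}(iii) gives $T_k\to\sigma_*^2$ as $k\to\infty$.

Next consider the coefficients. If $R_j\le\rho$ or $m(h_j)=0$, then $\widehat c_j=0$ eventually. For every other $j$,
\[
\widehat c_j\to\chi\big(j(R_j-\rho)\big)\,\chi\big(j(T_k-s^2(h_j))\big).
\]
By Lemma~\ref{lem:var}(iii), some pair in the dictionary has $R_j>\rho$ and $s^2(h_j)<T_k$. This pair occurs infinitely often, so there is an index $j_*$ at which both arguments of $\chi$ exceed $2$. Eventually $\widehat c_{j_*}=1$, and then $\sum_{j\le j_*}\widehat w_j=1$ and $\widehat w_j=0$ for all $j>j_*$.

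Let $J=\{j\le j_*:R_j>\rho,\ m(h_j)>0\}$. We have shown that, almost surely, $(\widehat w_j)$ is eventually a probability vector on $J$, and that it converges to a deterministic vector $(w_j)$. Moreover, $w_j>0$ implies $s^2(h_j)<T_k$.

Put $h=\sum_{j\in J}w_jh_j/m(h_j)$. This is an admissible weight with $m(h)=1$, and we define $s_k^2=\Gamma(h,h)$. By the triangle inequality for the seminorm associated with $\Gamma$,
\[
\sigma_*\le s_k\le\sum_{j\in J}w_j\,s(h_j)<\sqrt{T_k}.
\]
This proves the strict inequality in (ii), and the limit as $k\to\infty$. Lemma~\ref{lem:var}(i) gives $\Gamma(h,e_\rho)\ge\beta$, so $s_k>0$ by the Cauchy--Schwarz inequality. By Lemma~\ref{lem:clt}, the second sum in \eqref{eq:bar} converges almost surely to $s_k^2$. In particular, neither exception to \eqref{eq:bar} occurs for large $n$.

Finally, each $|W_n|^{-1/2}I_n(h_j)$, $j\in J$, is bounded in probability. Hence, with probability tending to one,
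\[
|W_n|^{1/2}(\overline\beta_n-\beta)=\sum_{j\in J}\frac{\widehat w_j}{\widehat m(h_j)}\,\frac{I_n(h_j)}{|W_n|^{1/2}}=\frac{I_n(h)}{|W_n|^{1/2}}+o_P(1).
\]
We conclude by Lemma~\ref{lem:clt} and $|W_n|\sim|\Lambda_n|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:infinite}]
(i) By \eqref{eq:clamp}, it suffices to consider $\widetilde\beta_n$. Assume (b), and fix an integer $r$ with $\omega(r)\le1$. The ratio $V_n(e_r)/|W_n|$ has an almost surely positive limit, because $q(r)>0$ for each ergodic component. Proposition~\ref{prop:oracle} with $\delta=\omega(r)$ and the Borel--Cantelli lemma give $\limsup|\widetilde\beta_n-\beta|\le12\,\omega(r)$ almost surely. Now let $r\to\infty$.

Assume (c). Fix $a\in(0,1)$, and take $r=\lfloor(a\log n)^{1/d}\rfloor$ and $\delta=C_0r^{-\gamma}\log n$, with $C_0$ as in Lemma~\ref{lem:tail}. Proposition~\ref{prop:oracle} and Lemmas~\ref{lem:holes}(ii) and~\ref{lem:tail} show that, for large $n$,
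\[
|\widetilde\beta_n-\beta|\le C(a)(\log n)^{1-\gamma/d}
\]
outside an event of probability at most $Ca+O(n^{-2})$, where $C$ does not depend on $a$. This proves the rate.

For almost sure convergence, fix $\alpha\in(1/\gamma,1/d)$. Put $n_i=2^{2^i}$ and $r^{(i)}=\lceil(\log n_i)^\alpha\rceil$. Since $\sum_i(\log n_i)^{\alpha d-1}<\infty$, Lemma~\ref{lem:holes}(ii) shows that almost surely $V_{n_i}(e_{r^{(i)}})\ge\sqrt{n_i}$ for large $i$. For $2n_i\le n<2n_{i+1}$ take $r=r^{(i)}$. Then $W_n\supset W_{n_i}$, so $V_n(e_r)\ge(n/2)^{1/4}$ eventually. Also $\delta=C_0r^{-\gamma}\log n\to0$. By Lemma~\ref{lem:tail}, \eqref{eq:oracle} fails with probability $O(n^{-2})$. Hence it holds eventually, and its right-hand side tends to $0$.

(ii) Apply Proposition~\ref{prop:oracle} with $r=\lceil\ell\,r(t_n)\rceil/\ell$ and $\delta=\psi(t_n)\le1$, so that $\kappa(r,\delta)=0$. Together with Lemma~\ref{lem:holes}(i), this gives
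\[
|\widetilde\beta_n-\beta|\le(30+6\sqrt K)\,\psi(t_n)
\]
outside an event of probability at most $n^{-2}+e^{-\ell}$. The right-hand side of \eqref{eq:clamp} is at most $t_n^{-1/2}\le\psi(t_n)$, and (ii) follows.

(iii) We use Le Cam's two-point method \cite[Chapter~2]{Tsy}. Let $r\ge1$, $\vartheta\in(0,1]$, $z=Ke^{-\vartheta}$ and $D=3^d+1$. The first law is the Poisson law $\Pi$ of intensity $z$. It belongs to $\cG(K,\eps)$ and has $\beta=z$.

Call a point of a configuration isolated if no other point lies within distance $r$. The second law $Q$ is a stationary Gibbs law with activity $z$, whose energy is $-\vartheta$ times the number of isolated points. A finite-valued, stable, translation invariant energy of finite range always admits such a law \cite[Section~2]{Der}. Its conditional intensity has range $2r$ and equals
\[
\lambda(u,\bx)=z\exp\big(\vartheta e_r(\bx-u)-\vartheta\,\iota(u,\bx)\big),
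\]
where $\iota(u,\bx)$ is the number of isolated points of $\bx$ in $B(u,r)$. The balls of radius $r/2$ around these points are disjoint, so $\iota\le3^d$. Thus $Ke^{-D\vartheta}\le\lambda\le K$, and $\lambda(u,\bx)=K$ when $d(u,\bx)>r$. It follows that $Q$ has $\beta=K$, and that $Q\in\cG(K,\eps)$ provided
\begin{equation}\label{eq:member}
KD\vartheta\le\eps(r).
\end{equation}

To compare the two laws we use Wu's inequality \cite[Theorem~1.1]{Wu}. If $f>0$ is a probability density with respect to the Poisson law $\Pi_\Lambda$ of intensity $z$ on a bounded set $\Lambda$, then
\[
\int f\log f\dd\Pi_\Lambda\le z\int_\Lambda\int\Psi\Big(\frac{f(\bx\cup u)}{f(\bx)}\Big)f(\bx)\,\Pi_\Lambda(\mathrm d\bx)\dd u,
\]
where $\Psi(t)=t\log t-t+1\le(t-1)^2$. Apply this to the conditional density of $\bX_{\Lambda_n}$ given $\bX_{\Lambda_n^c}$ under $Q$. The ratio inside $\Psi$ is then $\lambda(u,\bx\cup\bX_{\Lambda_n^c})/z$. By convexity, the Kullback--Leibler divergence $\mathrm{KL}_n$ of $Q$ from $\Pi$ on $\Lambda_n$ satisfies
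\[
\mathrm{KL}_n\le z^{-1}|\Lambda_n|\,\E_Q(\lambda(0,\bX)-z)^2.
\]
We have $|\lambda-z|\le KD\vartheta$. By \eqref{eq:gnz} and \eqref{eq:Z},
\begin{align*}
Q(\lambda(0,\bX)\ne z)&\le\E_Q[e_r(\bX)+\iota(0,\bX)]=(1+K|B_r|)\E_Qe_r(\bX)\\
&\le(1+K|B_r|)\exp(-Ke^{-D\vartheta}|B_r|).
\end{align*}
Hence, with $C=C(d,K)$,
\begin{equation}\label{eq:KL}
\mathrm{KL}_n\le C|\Lambda_n|\,\vartheta^2r^d\exp(-Ke^{-D\vartheta}|B_r|).
\end{equation}
The two parameters differ by $K-z\ge K\vartheta/2$. By Pinsker's inequality, every estimator $b_n$ satisfies
\begin{equation}\label{eq:lecam}
\max_{P\in\{\Pi,Q\}}P(|b_n-\beta|\ge K\vartheta/4)\ge\tfrac12\big(1-\sqrt{\mathrm{KL}_n/2}\big).
\end{equation}

Let $r'=r(t_n')$, and choose $\vartheta=\eps(r')/(2KD)$ and $r=r'e^{D\vartheta/d}$. Then $r-r'\le Cr'\eps(r')$, and the convexity of $\eps$ gives
\[
\eps(r')-\eps(r)\le(r-r')\,\frac{2\eps(r'/2)}{r'}=o(\eps(r')).
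\]
So \eqref{eq:member} holds for large $n$. By \eqref{eq:psi} and \eqref{eq:KL}, $\mathrm{KL}_n\le C|\Lambda_n|(r')^d/t_n'\le C(\log n)/\ell\to0$. The first claim follows from \eqref{eq:lecam}.

For the second claim, fix $r$ and take $\vartheta=4AK^{-1}|\Lambda_n|^{-1/2}$. Then \eqref{eq:member} holds for large $n$, and $\limsup_n\mathrm{KL}_n\le CA^2r^de^{-K|B_r|}$. Apply \eqref{eq:lecam} and let $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
Write $r=r_n$, $N_i=N_{D_i}(e_r)$ and $V_i=V_{D_i}(e_r)$. For large $n$ we have $N_i\in\{0,1\}$ and $V_i\le|B_{1/\ell}|$. Let $\delta=\psi(t_n)$ in case (1), and $\delta=C_0r^{-\gamma}\log n$ in case (2). In both cases $\delta\mu_n^{1/2}\to0$. By Lemmas~\ref{lem:holes} and~\ref{lem:tail}, we also have $|\Lambda_n|\kappa(r,\delta)\to0$ and $P(\sum_{i\le p}V_i\ge\mu_n)\to1$. In particular $\sum_{i\le\nu}V_i=\mu_n+o_P(1)$.

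Let $\cF_i$ be generated by the restrictions of $\bX$ to the disjoint balls $B(u_j,r+1/\ell)$, $j\le i$. Then $(N_i,V_i)$ is adapted and $\{i\le\nu\}\in\cF_{i-1}$. Put $\overline N_i=\E[N_i|\cF_{i-1}]$ and $\overline V_i=\E[V_i|\cF_{i-1}]$. The conditional GNZ formula gives
\[
|\overline N_i-\beta\overline V_i|\le\delta\overline V_i+y_i,\qquad\text{with }y_i\ge0\text{ and }\E\sum_iy_i\le|\Lambda_n|\kappa(r,\delta).
\]
By orthogonality of martingale differences,
\[
\E\Big(\sum_{i\le\nu}(V_i-\overline V_i)\Big)^2\le\E\sum_{i\le\nu}V_i^2\le|B_{1/\ell}|\,(\mu_n+|B_{1/\ell}|)=o(\mu_n).
\]
Hence $\sum_{i\le\nu}\overline N_i=\beta\mu_n+o_P(\mu_n^{1/2})$. Also $\max_i\overline N_i\le(\beta+\delta)|B_{1/\ell}|+\sum_iy_i=o_P(1)$. The martingale sum $\mu_n^{-1/2}\sum_{i\le\nu}(N_i-\overline N_i)$ has increments bounded by $\mu_n^{-1/2}$. Its conditional variance $\mu_n^{-1}\sum_{i\le\nu}\overline N_i(1-\overline N_i)$ tends to $\beta$ in probability. By the martingale central limit theorem \cite[Section~3.2]{HH} it converges to $\cN(0,\beta)$, which proves the result.
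\end{proof}

\section{Auxiliary lemmas}\label{app:lemmas}

The first lemma combines Besag's coding sets \cite{Bes} with a standard exponential supermartingale.

\begin{lemma}\label{lem:dev}
Let $\beta\le K$, $n\ge n_0(d,K)$, $r\in\cR_n$, $\delta\in[0,1]$ and $\eta=\min(\sqrt\delta,\delta/\sqrt\beta)$. Then \eqref{eq:event} holds with probability at least $1-n^{-2}-|\Lambda_n|\kappa(r,\delta)$.
\end{lemma}

\begin{proof}
Cut $W_n$ into cells by the cubes $\ell(a+[0,1)^d)$, $a\in\mathbb Z^d$, and sort the cells into $2^d$ classes according to $a$ modulo $2$. Let $\Delta_1,\Delta_2,\dots$ be the cells of one class. Let $\cF_i$ be generated by the restrictions of $\bX$ to $\Delta_j+B_\ell$, $j\le i$. Points of distinct cells of the class are more than $\ell$ apart, so $\cF_{i-1}\subset\sigma(\bX_{\Delta_i^c})$. Put
\[
y_i=\E\Big[\int_{\Delta_i}(|\lambda(u,\bX)-\beta|-\delta)_+\,e_r(\bX-u)\dd u\ \Big|\ \cF_{i-1}\Big].
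\]
Let $Y$ be the sum of the $y_i$ over all cells of all classes. Then $P(Y>1)\le|\Lambda_n|\kappa(r,\delta)$.

Fix $h\in\cH_n(r)$ and a sign $\pm$. Let $b=(\beta\pm\delta)_+$ and $\zeta_i=\pm(N_{\Delta_i}(h)-bV_{\Delta_i}(h))$. The variable $\zeta_i$ is $\cF_i$-measurable. Since $0\le h\le e_r$, the conditional GNZ formula gives $\E[\zeta_i|\cF_{i-1}]\le y_i$. The points counted by $N_{\Delta_i}(h)$ are more than $1/\ell$ apart. So for large $n$,
\[
|\zeta_i|\le N_{\Delta_i}(h)+bV_{\Delta_i}(h)\le L:=\ell^{2d+1}.
\]
Let $s\in\{2^{-1},\dots,2^{-\ell}\}$ and $t=s/L$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, the sequence $\exp\sum_{j\le i}(t\zeta_j-t^2\zeta_j^2-ty_j)$ is a supermartingale. Hence, outside an event of probability at most $e^{-\ell}$,
\[
\sum_i\zeta_i\le s\sum_i\big(N_{\Delta_i}(h)+bV_{\Delta_i}(h)\big)+\sum_iy_i+\ell L/s.
\]
There are at most $C\ell^4$ choices of class, sign, $h$ and $s$, and $C\ell^4e^{-\ell}\le n^{-2}$ for large $n$. Put $A=N_n(h)+bV_n(h)$ and $H^2=2^d\ell L+1$. Summing over the classes shows that, with the required probability,
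\[
\pm(N_n(h)-bV_n(h))\le sA+H^2/s\qquad\text{for all }h,\ s\text{ and both signs}.
\]
If $\sqrt A\ge2H$, choose $s$ between $H/(2\sqrt A)$ and $H/\sqrt A$. This is possible for large $n$, because $A\le L|\Lambda_n|$. The left-hand side is then at most $3H\sqrt A$. If $\sqrt A<2H$, it is at most $A\le2H\sqrt A$. For $A>0$, division by $\sqrt{N_n(h)}+\sqrt{bV_n(h)}\ge\sqrt A$ gives
\[
\pm\big(\sqrt{N_n(h)}-\sqrt{bV_n(h)}\big)\le3H\le\tau,
\]
and this is trivial for $A=0$. It remains to note that $|\sqrt b-\sqrt\beta|\le\eta$.
\end{proof}

The next lemma is a version of the central limit theorem for conditionally centred fields \cite{JK,CJ}. We include the short argument because $\lambda$ need not have finite range.

\begin{lemma}\label{lem:clt}
Assume (a), let $P$ be ergodic, and let $h,g$ be linear combinations of admissible weights. Then $\Gamma(h,g)$ exists, and $\Gamma_n(h,g;b_n)\to\Gamma(h,g)$ almost surely whenever $b_n\to\beta$ almost surely. Moreover,
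\[
|W_n|^{-1/2}I_n(h)\tod\cN(0,\Gamma(h,h))\qquad\text{and}\qquad\Gamma(h,h)\le C\E|h(\bX)|,
\]
where $C$ depends only on $d$, $\beta$, and the radius, range and supremum norm of $h$.
\end{lemma}

\begin{proof}
Let $M$ be a common range, and write $\xi_z(h)=\xi_z(h;\beta)$. These variables are uniformly bounded, and $I_n(h)=\int\xi_z(h)\dd z$. By admissibility and the conditional GNZ formula, $\E[\xi_z(h)|\bX_{C_z^c}]=0$. If $\|z-y\|_\infty>M+1$, then $\xi_y(g)$ is a function of $\bX_{C_z^c}$. Consequently
\[
\E\Gamma_n(h,g;\beta)=|W_n|^{-1}\E[I_n(h)I_n(g)].
\]
Up to a boundary term $O(1/n)$, $\Gamma_n(h,g;\beta)$ is the average over $W_n$ of a bounded stationary field. It therefore converges almost surely and in $L^1$ to a constant, which must be $\Gamma(h,g)$. Replacing $\beta$ by $b_n$ changes it by $O(|b_n-\beta|)$. The bound on $\Gamma(h,h)$ follows from $\E|\xi_z(h)|\le2\beta\E|h(\bX)|$.

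Let $S=|W_n|^{-1/2}I_n(h)$ and $\varphi_n(t)=\E e^{\mathrm itS}$. Put $S_z=|W_n|^{-1/2}\int_{\|y-z\|_\infty\le M+1}\xi_y(h)\dd y$, which is uniformly $O(|W_n|^{-1/2})$. Since $S-S_z$ is a function of $\bX_{C_z^c}$,
\begin{align*}
\varphi_n'(t)&=\mathrm i|W_n|^{-1/2}\int\E\big[\xi_z(h)\,e^{\mathrm itS}(1-e^{-\mathrm itS_z})\big]\dd z\\
&=-t\E\big[\Gamma_n(h,h;\beta)\,e^{\mathrm itS}\big]+O(t^2|W_n|^{-1/2}).
\end{align*}
Thus $\varphi_n'(t)+t\Gamma(h,h)\varphi_n(t)\to0$ locally uniformly. Integrating gives $\varphi_n(t)\to e^{-t^2\Gamma(h,h)/2}$.
\end{proof}

For finite range models, the first identity below follows from the covariance formula of \cite{CR}. With $h=e_r$ it gives \eqref{eq:sigma}.

\begin{lemma}\label{lem:var}
Let $P$ be ergodic, $0<\rho<\infty$ and $r\ge\rho$.

\noindent(i) For every weight $h$ of radius $r$, $\Gamma(h,e_r)=\beta\E[h(\bX)(1+\beta a_r(\bX))]$.

\noindent(ii) $\sigma_*^2<\sigma^2(r)$.

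\noindent(iii) $\sigma_*^2=\inf\{s^2(h_j):R_j>\rho\}$.
\end{lemma}

\begin{proof}
(i) For bounded measurable $G$, formula \eqref{eq:gnz} gives
\[
\E[I_n(h)G(\bX)]=\beta\int_{W_n}\E\big[h(\bX-u)\big(G(\bX\cup u)-G(\bX)\big)\big]\dd u.
\]
Take $G=I_n(e_r)$, and suppose that $d(u,\bX)>r$ and $B(u,r)\subset W_n$. Adding $u$ then increases $N_n(e_r)$ by one and decreases $V_n(e_r)$ by $a_r(\bX-u)$. The locations $u$ within distance $r$ of the boundary contribute $O(n^{d-1})$. This proves (i).

(ii) For $0\le t<1/|B_r|$, the function $f_t=e_r(1-ta_r)$ is an admissible weight, and $s^2(f_0)=\sigma^2(r)$. Let $\E'$ and $\Var'$ refer to the law of $\bX$ given $d(0,\bX)>r$. By (i),
\[
s^2(f_t)=\frac{\beta}{q(r)}\cdot\frac{1+\beta\E'a_r-2t(\E'a_r+\beta\E'a_r^2)+O(t^2)}{(1-t\E'a_r)^2}.
\]
The derivative at $t=0$ is $-2\beta^2\Var'(a_r)/q(r)$. So it suffices to show that $\Var'(a_r)>0$.

We have $a_r(\bX)=|B_r|$ when $d(0,\bX)>2r$, an event of probability $q(2r)>0$. We have $a_r(\bX)<|B_r|$ when $r<d(0,\bX)<2r$. If the latter event were null, then by stationarity the continuous function $u\mapsto d(u,\bX)$ would almost surely avoid $(r,2r)$ at all rational points, and hence everywhere. This is impossible, since the function vanishes on $\bX\ne\emptyset$ and exceeds $2r$ at the origin with positive probability.

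(iii) Let $h$ be admissible with $m(h)>0$. After rescaling, $h\le1$. Apply the martingale convergence theorem to the occupancy indicators of finer and finer dyadic partitions of a fixed large cube, and round the values to rationals. This gives dictionary functions $g^{(i)}$, with a common range, such that $g^{(i)}\to h$ in $L^1(P)$. Take rationals $R^{(i)}>\rho$ decreasing to $\rho$. Then $f^{(i)}=e_{R^{(i)}}g^{(i)}\to e_\rho h=h$ in $L^1(P)$. By Lemma~\ref{lem:clt}, $\Gamma(f^{(i)}-h,f^{(i)}-h)\to0$, and so $s^2(f^{(i)})\to s^2(h)$.
\end{proof}

For the last two lemmas, note that the Ruelle bound implies
\begin{equation}\label{eq:ruelle}
\E\exp\sum_{v\in\bX}f(v)\le\exp\Big(z_0\int(e^{f(v)}-1)\dd v\Big)\qquad(f\ge0).
\end{equation}
This follows by expanding $\prod_{v\in\bX}(1+(e^{f(v)}-1))$. Put $U_n(r)=\sum_{i\le p}V_{D_i}(e_r)$, so that $U_n(r)\le V_n(e_r)$.

\begin{lemma}\label{lem:holes}
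(i) Let $r=\lceil\ell\,r(t_n)\rceil/\ell$. For $n\ge n_0(d,K,\eps)$ we have $r\in\cR_n$, and every $P\in\cG(K,\eps)$ satisfies $P\big(U_n(r)<\tau^2/\psi(t_n)^2\big)\le e^{-\ell}$.

\noindent(ii) Under (c), for large $n$ and all $r\in\cR_n$ with $r\ge1$, $P(U_n(r)<\sqrt n)\le Cr^d/\log n$.
\end{lemma}

\begin{proof}
Let $r\in\cR_n$. The balls $D_i^+=B(u_i,r+1/\ell)$ are disjoint, and there are $p\ge c|\Lambda_n|\ell^{-d}$ of them. Let $\cF_i$ be generated by the restrictions of $\bX$ to the first $i$ balls. Put $O_i=\ind(\bX_{D_i^+}=\emptyset)$ and
\[
\pi_i=\E[O_i|\cF_{i-1}]=\E\big[1/Z_{D_i^+}\,\big|\,\cF_{i-1}\big].
\]
Since $\E[e^{-O_i}|\cF_{i-1}]\le e^{-\pi_i/2}$, we have $\E\exp\sum_i(\pi_i/2-O_i)\le1$. If $O_i=1$, then $V_{D_i}(e_r)=|B_{1/\ell}|$. So with probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:U}
U_n(r)\ge|B_{1/\ell}|\Big(\frac12\sum_i\pi_i-\ell\Big).
\end{equation}

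(i) Since $r(t_n)^d=O(\log n)$, we have $r\le\ell$ and $|B_{r+1/\ell}|=|B_{r(t_n)}|+o(1)$. By \eqref{eq:Z} and \eqref{eq:psi},
\[
\pi_i\ge e^{-K|B_{r+1/\ell}|}\ge\frac{c}{t_n\psi(t_n)^2}.
\]
Thus $\sum_i\pi_i\ge c\,\ell^{3d+5}\psi(t_n)^{-2}$. The right-hand side of \eqref{eq:U} is then at least $c\,\ell^{2d+5}\psi(t_n)^{-2}$, which exceeds $\tau^2\psi(t_n)^{-2}$ for large $n$.

(ii) By stability and \eqref{eq:pair}, the negative part $\phi^-$ is bounded and integrable. Using stability in \eqref{eq:Z},
\[
\log Z_\Delta\le\beta e^{b_0}\int_\Delta\exp\Big(\sum_{v\in\bX}\phi^-(v-u)\Big)\dd u.
\]
So $\E\log Z_\Delta\le C|\Delta|$ by \eqref{eq:ruelle}, and Jensen's inequality gives $\E(-\log\pi_i)\le Cr^d$. By the arithmetic--geometric mean inequality and Markov's inequality,
\[
P\Big(\frac1p\sum_i\pi_i<n^{-1/4}\Big)\le P\Big(\frac1p\sum_i(-\log\pi_i)>\frac{\log n}4\Big)\le\frac{Cr^d}{\log n}.
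\]
Outside the event on the left, the right-hand side of \eqref{eq:U} is at least $c\,n^{3/4}\ell^{-2d}\ge\sqrt n$ for large $n$.
\end{proof}

\begin{lemma}\label{lem:tail}
Under (c), there is a constant $C_0$ with the following property. If $r=r_n$ satisfies $r^d\le\log n$ and $\delta:=C_0r^{-\gamma}\log n\to0$, then $\kappa(r,\delta)\le n^{-d-2}$ for large $n$.
\end{lemma}

\begin{proof}
Note that $r\to\infty$. Let $Y=\sum_{v\in\bX,\,\|v\|>r}|\phi(v)|$. The function $f(v)=r^\gamma|\phi(v)|\ind(\|v\|>r)$ is bounded uniformly in large $r$, and its integral is $O(r^d)$. By \eqref{eq:ruelle}, $\E e^{r^\gamma Y}\le e^{Cr^d}\le n^C$, where $C$ does not depend on $C_0$.

On $\{d(0,\bX)>r\}$ we have $|\lambda(0,\bX)-\beta|\le\beta(e^Y-1)$. This is at most $\delta$ when $Y\le\delta/(2\beta)\le1$. Hence, for large $n$,
\[
\kappa(r,\delta)\le\beta\E\big[e^Y\ind(Y>\delta/(2\beta))\big]\le\beta n^Ce^{-(r^\gamma-1)\delta/(2\beta)}\le\beta n^{C-C_0/(4\beta)}.
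\]
It suffices to take $C_0=4\beta(C+d+3)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BCC} I.~Ba, J.-F.~Coeurjolly and F.~Cuevas-Pacheco. Pairwise interaction function estimation of stationary Gibbs point processes using basis expansion. \emph{Ann. Statist.} 51, 2023. arXiv:2110.05391.

\bibitem{Bes} J.~Besag. Spatial interaction and the statistical analysis of lattice systems. \emph{J. Roy. Statist. Soc. B} 36, 1974.

\bibitem{CDDL} J.-F.~Coeurjolly, D.~Dereudre, R.~Drouilhet and F.~Lavancier. Takacs--Fiksel method for stationary marked Gibbs point processes. \emph{Scand. J. Stat.} 39, 2012.

\bibitem{CGKW} J.-F.~Coeurjolly, Y.~Guan, M.~Khanmohammadi and R.~Waagepetersen. Towards optimal Takacs--Fiksel estimation. \emph{Spatial Statistics} 18, 2016. arXiv:1512.06693.

\bibitem{CL} J.-F.~Coeurjolly and F.~Lavancier. Parametric estimation of pairwise Gibbs point processes with infinite range interaction. \emph{Bernoulli} 23:1299--1334, 2017.

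\bibitem{CM} J.-F.~Coeurjolly and N.~Morsli. Poisson intensity parameter estimation for stationary Gibbs point processes of finite interaction range. \emph{Spatial Statistics} 4, 2013. arXiv:1210.4402.

\bibitem{CR} J.-F.~Coeurjolly and E.~Rubak. Fast covariance estimation for innovations computed from a spatial Gibbs point process. \emph{Scand. J. Stat.} 40, 2013.

\bibitem{CJ} F.~Comets and M.~Jan\v{z}ura. A central limit theorem for conditionally centred random fields with an application to Markov fields. \emph{J. Appl. Probab.} 35, 1998.

\bibitem{CT} I.~Csisz\'ar and Z.~Talata. Consistent estimation of the basic neighborhood of Markov random fields. \emph{Ann. Statist.} 34, 2006.

\bibitem{Der} D.~Dereudre. Introduction to the theory of Gibbs point processes. In \emph{Stochastic Geometry}, Lecture Notes in Math. 2237, Springer, 2019. arXiv:1701.08105.

\bibitem{GN} A.~Goldenshluger and A.~Nemirovski. On spatially adaptive estimation of nonparametric regression. \emph{Math. Methods Statist.} 6, 1997.

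\bibitem{HH} P.~Hall and C.~C.~Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{JK} J.~L.~Jensen and H.~R.~K\"unsch. On asymptotic normality of pseudo likelihood estimates for pairwise interaction processes. \emph{Ann. Inst. Statist. Math.} 46, 1994.

\bibitem{Lep} O.~V.~Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 1990.

\bibitem{LT} M.~Lerasle and D.~Y.~Takahashi. An oracle approach for interaction neighborhood estimation in random fields. \emph{Electron. J. Stat.} 5, 2011. arXiv:1010.4783.

\bibitem{LO} E.~L\"ocherbach and E.~Orlandi. Neighborhood radius estimation in variable-neighborhood random fields. arXiv:1002.4850.

\bibitem{Mor} N.~Morsli. Weak and strong consistency of non-parametric estimate of potential function for stationary and isotropic pairwise interaction point process. arXiv:1506.01892.

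\bibitem{NZa} X.~X.~Nguyen and H.~Zessin. Integral and differential characterizations of the Gibbs process. \emph{Math. Nachr.} 88, 1979.

\bibitem{NZb} X.~X.~Nguyen and H.~Zessin. Ergodic theorems for spatial processes. \emph{Z. Wahrsch. Verw. Gebiete} 48, 1979.

\bibitem{Pre} C.~Preston. \emph{Random Fields}. Lecture Notes in Math. 534, Springer, 1976.

\bibitem{Rue} D.~Ruelle. Superstable interactions in classical statistical mechanics. \emph{Comm. Math. Phys.} 18:127--159, 1970.

\bibitem{Tsy} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Wu} L.~Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. \emph{Probab. Theory Related Fields} 118, 2000.

\end{thebibliography}
\end{document}
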